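# Slower Is Safer: The Sharp Trade-off between Computation and Wasserstein Robustness in Gaussian Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Wasserstein-1 contamination, an adversary may move every sample, provided the average displacement is at most $\rho$. A Gaussian covariance can still be estimated to error $O(\rho)$, but the known estimators that do so have no polynomial running-time guarantee. We determine what bounded computation can achieve. For each $m\le\sqrt{\log(1/\rho)}$, one semidefinite program of size $d^{O(m)}\mathrm{poly}(1/\rho)$ attains operator-norm error $O(\rho\sqrt{\log(1/\rho)}/m)$. Improving this by a sufficiently large constant factor requires statistical query complexity $d^{\Omega(m)}$. The optimal rate therefore costs $d^{\Theta(\sqrt{\log(1/\rho)})}$. The same law holds for linear regression, even when only the labels move. For covariance, an additional fraction $\varepsilon$ of arbitrary outliers adds a term of order $\varepsilon\log(1/(\rho+\varepsilon))/m^2$, which is also tight. For every Wasserstein order above one, error $O(\rho)$ is attainable in polynomial time.

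## 1 Introduction

Wasserstein contamination models data in which every observation may be slightly wrong and a few may be very wrong. Its statistical theory was developed by Zhu, Jiao and Steinhardt (2022), Liu and Loh (2021), and Chao and Dobriban (2023). Means are easy, because averaging is Lipschitz. Second moments are harder: moving one of $N$ points by $N\rho$ changes the sample covariance by about $N\rho^2$. Liu and Loh sought tractable, rate-optimal estimators for covariance and regression, but their guarantees concern a global solution of a nonconvex min–max problem. Efficient algorithms are now known for means and distribution learning, even with outliers added (Nietert, Goldfeld and Shafiee, 2024; Pittas and Pensia, 2025). To our knowledge, it has remained open whether the optimal Wasserstein-1 rates for covariance and regression can be attained in polynomial time.

**This work.** We start from an idea of Zhang, Zhang and Liu (2026) about in-context learning. Wasserstein duality charges a shift according to the Lipschitz constant of a statistic, so a capacity parameter that lowers this constant should determine the safe radius. We take capacity to be the degree $m$ of the statistics an algorithm can afford, and prove that the resulting error is of order

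$$
\mathcal E_m=\rho\,\frac{T}{m}+\varepsilon\,\frac{T^2}{m^2},
\qquad T=\sqrt{\log\frac1{\rho+\varepsilon}},\qquad 1\le m\le T .
$$

Here $\rho$ is the transport budget and $\varepsilon$ is the outlier fraction. The upper bound is an algorithm, and the lower bound holds in the statistical query (SQ) model. For $\varepsilon=0$ there are two consequences.

- **The safe radius is linear in capacity.** At cost $d^{\Theta(m)}$, the largest radius compatible with error $\delta$ is of order $\delta m/\sqrt{\log(1/\delta)}$.
- **The optimal rate is superpolynomially expensive.** Error $O(\rho)$ is attainable at cost $d^{O(\sqrt{\log(1/\rho)})}\mathrm{poly}(1/\rho)$, and SQ algorithms need an exponent of this order.

We use the idea of Zhang, Zhang and Liu but none of their theorems. Appendix A contains the complete proofs, and Appendix B discusses related work.

## 2 Problem Formulation: Estimation under Wasserstein Contamination

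Throughout, $c,C>0$ are absolute constants, $|\cdot|$ is the Euclidean norm, and $d\ge2$. We write $Z$ for a standard normal variable, $\varphi_s$ for the density of $\mathcal N(0,s)$, and $\varphi=\varphi_1$.

### 2.1 Standard Gaussian Setup

**Covariance.** The clean samples $X_1,\dots,X_N$ are i.i.d. $\mathcal N(0,\Sigma)$ with $0\preceq\Sigma\preceq I_d$. The error is $\|\hat\Sigma-\Sigma\|_{\rm op}$.

**Regression.** The clean samples are i.i.d. pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=\beta^\top x+Z$. The noise is independent of $x$, and $|\beta|\le1$. The error is $|\hat\beta-\beta|$.

### 2.2 Local and Global Contamination

An adversary sees the clean samples and outputs $\tilde X_1,\dots,\tilde X_N$. The output is a *$(\rho,\varepsilon)$-contamination* if some set $\mathcal I$ of at least $(1-\varepsilon)N$ indices satisfies

$$
\frac1N\sum_{i\in\mathcal I}|\tilde X_i-X_i|\le\rho .
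$$

Our upper bounds hold against this adversary.

Our lower bounds use only i.i.d. data from an *admissible* law $\tilde P$. This means that $\mathcal W_1(\tilde P,P)\le\rho$ or $d_{\rm TV}(\tilde P,P)\le\varepsilon$, where $P$ is the clean law. By coupling and Markov's inequality, such data form a $(100\rho,100\varepsilon)$-contamination with probability at least $0.99$.

### 2.3 The Statistical Benchmark

Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give, for every Lipschitz $f$,

$$
\mathbb E\sup_{|v|=1}\Big|\frac1N\sum_i f(v^\top X_i)-\mathbb Ef(v^\top X_1)\Big|\le4\,\mathrm{Lip}(f)\sqrt{d/N}. \tag{1}
$$

Suppose we choose $0\preceq S\preceq I$ to minimize $\sup_{|v|=1}|e^{-v^\top Sv/2}-N^{-1}\sum_i\cos(v^\top\tilde X_i)|$. By (1), the error is $O(\rho+\varepsilon+\sqrt{d/N})$ with probability $0.9$.

Conversely, $\mathcal N(0,I)$ and $\mathcal N(0,I-\delta vv^\top)$ are within $O(\delta)$ in both $\mathcal W_1$ and total variation. So without computational limits, the optimal error is of order $\rho+\varepsilon$, and $O(d/(\rho+\varepsilon)^2)$ samples suffice. This benchmark is standard.

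### 2.4 Computational Model and Assumptions

Running time is bit complexity, with rational data and budgets. Rounding the data is itself a small local perturbation.

An *SQ algorithm with tolerance $\tau$* adaptively submits functions $f$ with values in $[-1,1]$. For each, it receives some number within $\tau$ of $\mathbb E_{\tilde P}f$ (Kearns, 1998). Tolerance $\tau$ corresponds to about $\tau^{-2}$ samples. The algorithm may be randomized, and its other computation is unrestricted.

We assume $0<\rho+\varepsilon\le\eta_0$ for a small absolute constant $\eta_0$. For an integer $1\le m\le T$, put

$$
\eta=\rho+\varepsilon,\qquad T=\sqrt{\log(1/\eta)},\qquad \Lambda=T/m\ge1,\qquad \mathcal E_m=\rho\Lambda+\varepsilon\Lambda^2 .
$$

## 3 Theoretical Analysis: Matching Bounds at Every Capacity

We first define the estimator and show that it inherits Wasserstein duality. We then relate degree to the Lipschitz constant in both directions.

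### 3.1 Preliminaries and Lemmas

The estimator looks for a cheap transport of the data after which the moments look Gaussian. Since distance is not a polynomial, we list the possible lengths of a move and relax only its destination.

**Definition 3.1 (Transport Program).** Let $D=16m$ and $\zeta=\eta^2d^{-D/2}$. Let

$$
\mathcal R=\{2^j\eta:0\le j\le\lceil\log_2N\rceil\}\cup\{\infty\}.
$$

The unknowns are the following linear functionals:

- $L_{i,r}$, for $i\le N$ and $r\in\mathcal R$, on polynomials of degree at most $D$ in $x\in\mathbb R^d$;
- $M$, on polynomials of degree at most $D/2$ in a symmetric $d\times d$ matrix $S$.

Write $w_{i,r}=L_{i,r}(1)$ and $L=\sum_{i,r}L_{i,r}$. Let $\mu_\alpha(S)$ be the polynomial in $S$ that gives the moment $\mathbb E_{\mathcal N(0,S)}x^\alpha$. Below, $p$ ranges over polynomials and $\mathbf p$ over vectors of polynomials for which the degree limits hold.

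- **(P1)** $L_{i,r}(p^2)\ge0$. For finite $r$, also $L_{i,r}\big(p^2(r^2-|x-\tilde X_i|^2)\big)\ge0$.
- **(P2)** $\sum_rw_{i,r}=1/N$ for every $i$. Moreover $\sum_{i,\,r<\infty}r\,w_{i,r}\le4\eta$ and $\sum_iw_{i,\infty}\le\varepsilon+\eta^2$.
- **(P3)** $M(1)=1$, $M(p^2)\ge0$ and $M\big(\mathbf p^\top(S-S^2)\mathbf p\big)\ge0$.
- **(P4)** $|L(x^\alpha)-M(\mu_\alpha)|\le\zeta$ for every monomial $x^\alpha$ of degree at most $D$.

The estimator returns $\hat\Sigma=M(S)$, computed entrywise from any feasible point.

This is a semidefinite feasibility problem of size $d^{O(m)}N\log N$.

**Lemma 3.2 (Duality Survives the Relaxation).** *Fix a feasible point and a unit vector $v$.*

1. *If $\psi$ is a univariate polynomial of degree at most $D$ that is bounded above, then*
$$L_{i,r}\big(\psi(v^\top x)\big)\le w_{i,r}\sup_{|t-v^\top\tilde X_i|\le r}\psi(t).$$
2. *If a polynomial $g$ of degree at most $D/2$ is nonnegative on $[0,1]$, then $M\big(g(v^\top Sv)\big)\ge0$.*

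*Proof.* We use the Markov–Lukács theorem. A polynomial of degree at most $2k$ that is nonnegative on $[a,b]$ equals $\sigma_0+(t-a)(b-t)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2k$ and $2k-2$. If it is nonnegative on $\mathbb R$, it is itself a sum of squares.

With $\Pi=I-vv^\top$, we have the identities

$$
r^2-(v^\top x-v^\top\tilde X_i)^2=\big(r^2-|x-\tilde X_i|^2\big)+|\Pi(x-\tilde X_i)|^2,
$$

$$
v^\top Sv\,(1-v^\top Sv)=v^\top(S-S^2)v+|\Pi Sv|^2 .
$$

For part 1, apply the theorem to the stated supremum minus $\psi$, and use the first identity and (P1). For part 2, apply it to $g$, and use the second identity and (P3). $\square$

The supremum in part 1 is the inner maximization in Wasserstein duality. It involves only *upper* bounds on $\psi$. We may therefore use polynomials that tend to $-\infty$, provided they have a Lipschitz majorant that is accurate under the clean law.

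**Lemma 3.3 (Capacity Lowers the Lipschitz Constant).** *Let $\omega=1/(30\Lambda)$. There are even polynomials $\psi_+,\psi_-$ of degree $D$, and Lipschitz functions $\bar\psi_\pm\ge\psi_\pm$, with the following properties.*

1. *$|\bar\psi_\pm|\le C$, and $|\bar\psi_\pm'(t)|\le C\omega\min(1,\omega|t|)$ almost everywhere.*
2. *$\mathbb E(\bar\psi_\pm-\psi_\pm)(\sqrt sZ)\le C\eta^2$ for $s\in[0,1]$.*
3. *The polynomial $g_\pm(s)=\mathbb E\psi_\pm(\sqrt sZ)$ is convex on $[0,1]$, and $\pm g_\pm'\ge\omega^2/4$ there.*
4. *The absolute values of the coefficients of $\psi_\pm$ sum to at most $10$.*

*Proof sketch.* Take Taylor minorants of trigonometric polynomials of frequency about $\omega$. Degree $D$ keeps them accurate on an interval of length $\Omega(T)$, outside which the Gaussian mass is negligible. Appendix A.3 gives the full proof.

After scaling to unit response to the variance, these statistics have Lipschitz constant $O(\Lambda)$ and range $O(\Lambda^2)$. The next lemma is the converse. Put $R=T/2$ and $\|p\|_R=\max_{[-R,R]}|p|$.

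**Lemma 3.4 (Degree Limits the Response).** *If $\deg p\le m$, then $|p^{(j)}(t)|\le C\Lambda^{-j}e^{2|t|}\|p\|_R$ for $j=1,2$ and all real $t$.*

*Proof.* Bernstein's growth inequality states that $|p(Rz)|\le\|p\|_R\,|z+\sqrt{z^2-1}|^m$ for complex $z$, using the branch of modulus at least one. That modulus is at most $|z|+\sqrt{1+|z|^2}\le e^{|z|}$. Hence $|p(z)|\le\|p\|_Re^{2|z|/\Lambda}$. Apply Cauchy's estimate on the circle of radius $\Lambda\ge1$ about $t$. $\square$

### 3.2 Main Theorems: The Error at Capacity $m$

**Preview.** Transport changes the average of a statistic by at most $\rho$ times its Lipschitz constant. Outliers change it by at most $\varepsilon$ times its range. These effects give the two terms of $\mathcal E_m$.

**Theorem 3.5 (Upper Bound).** *Let $N\ge(d^m/\eta)^C$. With probability at least $0.9$ over the clean samples, the following holds for every $(\rho,\varepsilon)$-contamination. A feasible point of the transport program can be found in time polynomial in $d^m$ and the input length, and every feasible point satisfies*

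$$
\|\hat\Sigma-\Sigma\|_{\rm op}\le C\big(\rho\Lambda+\varepsilon\Lambda^2\big).
$$

*In regression, the same resources give $|\hat\beta-\beta|\le C\mathcal E_m$, with both covariates and labels contaminated.*

**Theorem 3.6 (Lower Bound).** *Let $d\ge C$. Consider an SQ algorithm with tolerance $\tau\ge3d^{-m/8}$ that makes at most $d^{-m/4}e^{\sqrt d/5}$ queries.*

1. *For covariance, there are an admissible law and a valid oracle on which its error exceeds $c\,\mathcal E_m$ with probability at least $1/2$.*
2. *For regression with $\varepsilon=0$, the same holds with error $c\rho\Lambda$, even if only labels are transported.*

*Proof sketch.* For the upper bound, we evaluate $\psi_\pm(v^\top x)$ on both sides of (P4). Lemma 3.2 bounds one side by a Lipschitz statistic of the data, and the other by a tangent line of $g_\pm$. For the lower bound, Lemma 3.4 and Hahn–Banach produce a cheap perturbation that erases the signal from the first $m$ moments. We hide it in an unknown direction. The complete proofs are in Appendices A.1 and A.2.

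### 3.3 Corollaries: Robustness–Computation Trade-offs

**Corollary 3.7 (Safe Radius).** *Let $\varepsilon=0$, let $\delta$ be sufficiently small, and let $1\le m\le\frac12\sqrt{\log(1/\delta)}$. Put*

$$
\rho_*=\frac{\delta\,m}{\sqrt{\log(1/\delta)}} .
$$

*In both problems, error $\delta$ is attainable with $(d^m/\delta)^{O(1)}$ samples, in time polynomial in the input length, when $\rho\le c\rho_*$. The algorithms of Theorem 3.6 cannot attain it when $\rho\ge C\rho_*$.*

*Proof.* By monotonicity in the budget, it suffices to take $\rho=c\rho_*$ and $\rho=C\rho_*$. For small $\delta$, both lie in $[\delta^2,\delta^{1/4}]$. Thus $m\le T\asymp\sqrt{\log(1/\delta)}$, and the two theorems apply. $\square$

*Interpretation.* The safe radius is proportional to the exponent of the running time until it reaches the statistical limit.

**Corollary 3.8 (Cost of the Optimal Rate).** *Covariance error $O(\eta)$ is attainable with $(d^{T}/\eta)^{O(1)}$ samples, in time polynomial in the input length. Conversely, fix $K\ge1$ and a sufficiently small $\eta$. As $d\to\infty$, an SQ algorithm that attains error $K\eta$ with probability $2/3$ needs either $e^{\Omega(\sqrt d)}$ queries or tolerance $d^{-\Omega(T/K)}$. The same holds for regression with $\varepsilon=0$.*

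*Proof.* Use $m=\lfloor T\rfloor$ in Theorem 3.5. Use $m=\lfloor cT/K\rfloor$ in Theorem 3.6, noting that $\mathcal E_m\ge\eta\Lambda$. $\square$

*Interpretation.* A number of samples linear in $d$ is enough statistically. No fixed polynomial in $d$ is enough for SQ algorithms at all small budgets.

**Proposition 3.9 (No Gap above Order One).** *Fix $q>1$, and suppose that $N^{-1}\sum_i|\tilde X_i-X_i|^q\le\rho^q$. In both problems, error $C_q\rho$ is attainable with probability $0.9$ from $(d/\rho)^{O(1)}$ samples in polynomial time.*

The proof is in Appendix A.4.

### 3.4 Comparison with Total-Variation Frameworks

The case $\rho=0$ is the usual strong contamination model. There, polynomial-time algorithms reach covariance error $\tilde O(\varepsilon)$ (Diakonikolas et al., 2016; Kothari, Manohar and Zhang, 2022). Diakonikolas, Kane and Stewart (2017) proved that error $o(\varepsilon\log(1/\varepsilon))$ is SQ-hard, with a polynomial loss in the number of matched moments.

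Our theorems identify the trade-off in operator norm as $\varepsilon\log(1/\varepsilon)/m^2$. The Wasserstein law has a different form, because that adversary pays for distance as well as mass.

## 4 Discussion

### 4.1 Summary of Findings

Chao and Dobriban (2023) found classical estimators to be nearly optimal in several Wasserstein contamination problems. Pittas and Pensia (2025) showed that local perturbations do not obstruct efficient robust mean estimation. Covariance and random-design regression behave differently: at order one, local perturbations alone create a computational gap.

### 4.2 Capacity Proxy: Why Degree?

Degree controls both sides of the problem. All statistics of degree $O(m)$ fit in a program of size $d^{O(m)}$. A hidden direction that leaves the first $m$ moments unchanged is nearly invisible to queries of tolerance $d^{-cm}$.

### 4.3 Limitations and Future Work

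Theorem 3.6 concerns SQ algorithms and does not rule out all polynomial-time algorithms. The bounds match up to constants in the error and in the exponent. We have not optimized these constants, and we report no experiments. We also leave open the trade-off in Frobenius norm, the sliced Wasserstein adversary, and the sharp outlier term for regression.

## 5 Conclusion

For Gaussian covariance and regression under Wasserstein-1 contamination, capacity $m$ yields error of order $\rho\sqrt{\log(1/\rho)}/m$. A single transport relaxation attains this curve, and an SQ lower bound matches it from polynomial time up to the statistical limit.

## Appendix A: Proofs and Technical Details

### A.1 Complete Proof of Theorem 3.5

**Step 1: A good event for the clean samples.** Since $m\le T$, we have $(2D)^D\le e^{2D^2}\le\eta^{-512}$. For a suitable $C$, the hypothesis on $N$ therefore implies

$$
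N\ge400\,(d+1)^D(2D)^D\zeta^{-2}.
$$

There are at most $(d+1)^D$ monomials of degree at most $D$. By Hölder's inequality, each has variance at most $\mathbb EZ^{2D}\le(2D)^D$. Chebyshev's inequality and a union bound give, with probability at least $0.99$,

$$
\Big|\frac1N\sum_iX_i^\alpha-\mu_\alpha(\Sigma)\Big|\le\frac\zeta2\quad\text{for all these monomials.} \tag{2}
$$

Also $\sqrt{d/N}\le\eta^2$. By (1), Markov's inequality and Lemma 3.3(1–2), with probability at least $0.98$,

$$
\frac1N\sum_i\bar\psi_\pm(v^\top X_i)\le g_\pm(v^\top\Sigma v)+C\eta^2\quad\text{for both signs and all unit }v. \tag{3}
$$

The rest of the proof is deterministic given (2) and (3).

**Step 2: The program is feasible.** For $i\in\mathcal I$, let $r_i$ be the least element of $\mathcal R$ with $r_i\ge|\tilde X_i-X_i|$. This displacement is at most $N\eta$. Hence $r_i$ is finite, and $r_i\le\max(\eta,2|\tilde X_i-X_i|)$. For $i\notin\mathcal I$, put $r_i=\infty$.

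Set $L_{i,r_i}(p)=p(X_i)/N$, set the other $L_{i,r}$ to zero, and set $M(p)=p(\Sigma)$. Then (P1) and (P3) hold. The transport cost is at most $3\eta$, and the mass at radius $\infty$ is at most $\varepsilon$, so (P2) holds. Finally, (2) gives (P4).

**Step 3: Bounding the data side.** Take any feasible point, a unit vector $v$, and either sign. Drop the sign from the notation, and put $s_0=v^\top\Sigma v$. Lemma 3.2(1), Lemma 3.3(1) and (P2) give

$$
L\big(\psi(v^\top x)\big)\le\frac1N\sum_i\bar\psi(v^\top\tilde X_i)+C\omega\eta+C(\varepsilon+\eta^2).
$$

Replacing $\tilde X_i$ by $X_i$ changes the average by at most $C(\omega\rho+\varepsilon)$. We also have $\eta\le1/T\le30\omega$. With (3), this yields

$$
L\big(\psi(v^\top x)\big)\le g(s_0)+C(\omega\eta+\varepsilon). \tag{4}
$$

**Step 4: Bounding the model side.** For $j\le D$, the absolute values of the coefficients of $(v^\top x)^j$ sum to $\|v\|_1^j\le d^{D/2}$. Replacing each monomial $x^\alpha$ in $\psi(v^\top x)$ by $\mu_\alpha(S)$ produces the polynomial $g(v^\top Sv)$. So (P4) and Lemma 3.3(4) give

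$$
M\big(g(v^\top Sv)\big)\le L\big(\psi(v^\top x)\big)+10\eta^2 .
$$

By convexity, $g(s)-g(s_0)-g'(s_0)(s-s_0)\ge0$ on $[0,1]$. Lemma 3.2(2) then gives

$$
g'(s_0)\,v^\top(\hat\Sigma-\Sigma)v\le L\big(\psi(v^\top x)\big)-g(s_0)+10\eta^2. \tag{5}
$$

Choose the sign to agree with that of $v^\top(\hat\Sigma-\Sigma)v$. By (4), (5) and Lemma 3.3(3),

$$
|v^\top(\hat\Sigma-\Sigma)v|\le C\Big(\frac\eta\omega+\frac\varepsilon{\omega^2}\Big)\le C\,\mathcal E_m .
$$

Taking the supremum over $v$ proves the error bound.

**Step 5: Finding a feasible point.** Define an auxiliary tuple as follows.

- Each $L_{i,r}$ is $1/(N|\mathcal R|)$ times the uniform law on the cube of side $\eta/d$ centered at $\tilde X_i$.
- $M$ is the uniform law on symmetric matrices whose entries are within $1/(4d)$ of those of $I/2$.

This tuple satisfies the equality constraints and makes every matrix in (P1) and (P3) positive definite. These matrices are rational with polynomial bit length, so their eigenvalues are at least $2^{-\mathrm{poly}}$.

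The point of Step 2 has slack at least $\zeta/2$ in the inequalities of (P2) and (P4). Its norm is at most $2^{\mathrm{poly}}$, because (2) bounds every clean coordinate by $\sqrt{2N}$.

Now mix the auxiliary tuple into that point with weight $2^{-\mathrm{poly}}$. The mixture is the center of a feasible ball of radius $2^{-\mathrm{poly}}$ in the affine space defined by the equalities. Given these inner and outer radii, the ellipsoid method finds an exactly feasible point in polynomial time (Grötschel, Lovász and Schrijver, 1988).

**Step 6: Regression.** The vector $(x,y)/2$ is centered Gaussian with covariance at most $I_{d+1}$. The off-diagonal block of this covariance is $\beta/4$. Apply the covariance estimator and multiply that block by $4$. $\square$

### A.2 Complete Proof of Theorem 3.6

**Step 1: Representing a functional by a small function.** Let $\ell$ be a linear functional on polynomials of degree at most $m$, with $|\ell(p)|\le a\|p\|_R$. We claim there is a smooth $k$, supported in $[-R,R]$, such that

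$$
\int pk=\ell(p)\ \ (\deg p\le m),\qquad\|k\|_1\le2a,\qquad\|k\|_\infty+\|k'\|_\infty\le Cam^4. \tag{6}
$$

Split $[-R,R]$ into $4m^2$ equal cells. In cell $j$, place a smooth probability density $\kappa_j$ with $\|\kappa_j\|_\infty+\|\kappa_j'\|_\infty\le Cm^4$. This is possible because $R\ge1$.

Markov's polynomial inequality, $\|p'\|_R\le m^2\|p\|_R/R$, shows that $p$ varies by at most $\|p\|_R/2$ on each cell. Hence $\|p\|_R\le2\max_j|\int p\kappa_j|$. By Hahn–Banach, there are numbers $c_j$ with $\sum_j|c_j|\le2a$ and $\ell(p)=\sum_jc_j\int p\kappa_j$. Take $k=\sum_jc_j\kappa_j$.

**Step 2: Hiding a change of variance.** Let $\delta=c_1\max(\rho\Lambda,\varepsilon\Lambda^2)$ for a small constant $c_1$. Then $\delta\le\eta T^2\le1/2$. The heat equation gives

$$
\ell(p):=\mathbb Ep(Z)-\mathbb Ep(\sqrt{1-\delta}\,Z)=\frac12\int_{1-\delta}^1\mathbb Ep''(\sqrt sZ)\,ds .
$$

We construct $h$, supported in $[-R,R]$, with $\int ph=\ell(p)$ whenever $\deg p\le m$.

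- *If $\varepsilon\Lambda^2>\rho\Lambda$,* apply (6) to $\ell$. Lemma 3.4 allows $a=C\delta/\Lambda^2$. Put $h=k$. For small $c_1$, we get $\|h\|_1\le\varepsilon$.
- *Otherwise,* apply (6) to $\ell_1(p)=\frac12\int_{1-\delta}^1\mathbb Ep'(\sqrt sZ)\,ds$. Lemma 3.4 allows $a=C\delta/\Lambda$. Put $h=-k'$. Then $\int ph=\ell_1(p')=\ell(p)$. For small $c_1$, we get $\|k\|_1\le\rho$.

In both cases $|h|\le C\eta T^6$. On $[-R,R]$, we have $\varphi_{1-\delta}\ge ce^{-R^2}=c\eta^{1/4}$. Thus $|h|\le\varphi_{1-\delta}$ once $\eta_0$ is small.

It follows that $A=\varphi_{1-\delta}+h$ is a probability density whose first $m$ moments are those of $\varphi$. In the first case, its total variation distance from $\varphi_{1-\delta}$ is at most $\varepsilon$. In the second case, the two distribution functions differ by $-k$, so $\mathcal W_1(A,\varphi_{1-\delta})=\|k\|_1\le\rho$.

For a unit vector $v$, let $\tilde P_v$ have density $A$ along $v$ and be independently standard normal on $v^\perp$. This law is admissible for $\Sigma_v=I-\delta vv^\top$. Its density relative to $P_0=\mathcal N(0,I_d)$ is $1+H(v^\top x)$, where $H=A/\varphi-1$. Since $0\le A\le2\varphi_{1-\delta}\le3\varphi$, we have $|H|\le2$.

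**Step 3: Hiding a regression coefficient.** Now let $\varepsilon=0$, $\delta=c_1\rho\Lambda$ and $b(t)=t\,\mathbf 1_{|t|\le R}$. For $\deg p\le m$, Lemma 3.4 gives

$$
|\mathbb E\,b(Z)p(Z)|=|\mathbb E\,b(Z)(p(Z)-p(0))|\le C\|p\|_R/\Lambda .
$$

Let $k$ represent the functional $p\mapsto\mathbb E\,b(Z)p(Z)$ as in (6), and define

$$
H(z,y)=\delta\Big(b(z)-\frac{k(z)}{\varphi(z)}\Big)b(y).
$$

For small $\eta_0$, we have $|H|\le\delta(R+Cm^4\eta^{-1/8})R\le1$. For every $y$, the function $H(\cdot,y)$ is orthogonal in $L^2(\varphi)$ to all polynomials of degree at most $m$.

Let $\tilde P_v$ have density $1+H(v^\top x,y)$ relative to $P_0=\mathcal N(0,I_{d+1})$. Since $b$ is odd, the covariate $x$ remains standard normal. We compare $\tilde P_v$ with the clean law for $\beta_v=\delta v$. Writing $z=v^\top x$, Taylor's formula gives

$$
\varphi(y-\delta z)=\varphi(y)(1+\delta zy)+\delta^2z^2\int_0^1(1-t)\varphi''(y-t\delta z)\,dt .
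$$

Densities on the line satisfy $\mathcal W_1(f_1,f_2)\le\int|y|\,|f_1-f_2|\,dy$. So we can keep $x$ fixed and couple the labels at expected cost at most

$$
\iint|y|\,\varphi(z)\,\big|\varphi(y)(1+H(z,y))-\varphi(y-\delta z)\big|\,dy\,dz
\le C\delta e^{-R^2/4}+\delta\|k\|_1+C\delta^2 .
$$

The three terms come from the truncation in $b$, from $k$, and from the Taylor remainder. Since $e^{-R^2/4}+\delta\le C/T\le C/\Lambda$, the cost is at most $C\delta/\Lambda$. This is at most $\rho$ for small $c_1$. Thus $\tilde P_v$ is admissible, and only labels have moved.

**Step 4: Few directions are visible to any query.** In both constructions, $d\tilde P_v/dP_0=1+H_v$ with $|H_v|\le2$. The Hermite expansion of $H_v$ in $v^\top x$ has no terms of degree at most $m$.

The orthonormal Hermite polynomials satisfy $\mathbb E\,h_j(v^\top x)h_l(u^\top x)=(v^\top u)^j\mathbf 1_{j=l}$. Parseval's identity, applied for each $y$ in the regression case, gives

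$$
|\mathbb E_{P_0}H_vH_u|\le4|v^\top u|^{m+1}.
$$

There is a set $V$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Indeed, a pair of normalized random sign vectors violates this bound with probability at most $2e^{-\sqrt d/2}$, so a union bound applies.

For a query $f$, let $B_f=\{v\in V:|\mathbb E_{P_0}fH_v|>\tau\}$. Apply Cauchy–Schwarz to $f$ and the suitably signed sum of $H_v$ over $B_f$. This gives

$$
\tau^2|B_f|^2\le4|B_f|+4d^{-m/4}|B_f|^2 .
$$

Since $\tau^2\ge9d^{-m/4}$, we conclude that $|B_f|\le d^{m/4}$.

**Step 5: Conclusion.** Let the oracle answer $\mathbb E_{P_0}f$ whenever that answer is valid, and answer exactly otherwise. Fix the algorithm's random seed, and consider the run in which every answer is $\mathbb E_{P_0}f$. By Step 4 and the query bound, this is the actual run for all but $e^{\sqrt d/5}$ vectors $v\in V$.

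For large $d$, the parameters $\Sigma_v$ are pairwise more than $\delta/2$ apart, and so are the parameters $\beta_v$. The output of that run is therefore within $\delta/4$ of at most one of them.

Average over the seed and a uniform $v\in V$. The error is at most $\delta/4$ with probability at most $(e^{\sqrt d/5}+1)/|V|<1/2$. Some $v$ does no better than this average, and $\delta\ge c_1\mathcal E_m/2$. $\square$

### A.3 Construction of the Test Polynomials (Lemma 3.3)

Let $F_-(u)=\cos u$ and $F_+(u)=\cos2u-8\cos u$. Both satisfy $|F^{(j)}|\le9\cdot2^j$ for all $j\ge0$. For either choice of $F$, define the even polynomial

$$
\Psi(u)=\sum_{j<D}\frac{F^{(j)}(0)}{j!}u^j-\frac{9(2u)^D}{D!}.
$$

Taylor's theorem gives $\Psi\le F\le9$ on $\mathbb R$. The coefficient of $u^j$ has absolute value at most $9\cdot2^j/j!$.

For $|u|\le2m=D/8$, Taylor's theorem and $D!\ge(D/e)^D$ give

$$
|\Psi-F|\le18(e/4)^D,\qquad|\Psi'-F'|\le144(e/4)^D .
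$$

So $\Psi$ and $\Psi'$ are bounded by an absolute constant on that interval.

Let $\chi$ equal $1$ on $[-m,m]$, vanish outside $[-2m,2m]$, and be linear in between. Set

$$
\bar\Psi=\chi\Psi+9(1-\chi),\qquad\psi(t)=\Psi(\omega t),\qquad\bar\psi(t)=\bar\Psi(\omega t).
$$

Then $\bar\psi\ge\psi$, because $\Psi\le9$.

*Property 1.* The functions $\bar\Psi$ and $\bar\Psi'$ are bounded by an absolute constant. On $[-1,1]$, we have $\bar\Psi=\Psi$, $\Psi'(0)=0$ and $|\Psi''|\le36e^2$. Hence $|\bar\Psi'(u)|\le C\min(1,|u|)$.

*Property 2.* Since $m/\omega=30T$, we have $0\le(\bar\psi-\psi)(t)\le18e^{2\omega|t|}\mathbf 1_{|t|>30T}$. Cauchy–Schwarz and the Gaussian tail bound show that the expectation is at most $Ce^{-225T^2}\le C\eta^2$.

*Property 3.* Put $G_\pm(t)=\mathbb E\Psi_\pm(\sqrt tZ)$, so that $g_\pm(s)=G_\pm(\omega^2s)$. The coefficient of $t^j$ in $G_\pm$ has absolute value at most $9\cdot2^j/j!$, and

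$$
G_-(t)=1-\frac t2+\frac{t^2}8+\cdots,\qquad G_+(t)=-7+2t+t^2+\cdots .
$$

For $0\le t\le\omega^2\le1/900$, we have $|G_\pm'''(t)|\le72e^{2t}$. Hence $|G_\pm''(t)-G_\pm''(0)|<0.1$, and so $0<G_\pm''<2.1$. It follows that $\pm G_\pm'\ge1/2-2.1/900\ge1/4$.

*Property 4.* The sum is at most $9e^{2\omega}\le9e^{1/15}<10$. $\square$

### A.4 Beyond Order One (Proposition 3.9)

By Jensen's inequality, we may lower $q$ to a rational number in $(1,2]$. Let $q'=q/(q-1)$.

Use the transport program with $m=1$ and $\varepsilon=0$, and replace its transport constraint by $\sum_{i,\,r<\infty}r^qw_{i,r}\le6\rho^q$. The point in Step 2 of Appendix A.1 has cost at most $5\rho^q$. This slack also permits rounding the new coefficients to rationals. Feasibility and the running-time argument are therefore unchanged.

Fix a unit vector $v$, and put

$$
a_i=\min(|v^\top X_i|,1/\omega),\qquad b_{i,r}=r+|\tilde X_i-X_i| .
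$$

For finite $r$, Lemma 3.3(1) and the inequality $\min(u,u^2)\le u^q$ give

$$
\sup_{|t-v^\top\tilde X_i|\le r}\psi(t)\le\bar\psi(v^\top X_i)+C\omega^2a_ib_{i,r}+C(\omega b_{i,r})^q .
$$

The new constraint and the contamination bound imply $\sum_{i,\,r<\infty}w_{i,r}b_{i,r}^q\le C\rho^q$.

Apply (1) to $t\mapsto\min(|t|,1/\omega)^{q'}$. With probability at least $0.99$, uniformly in $v$,

$$
\frac1N\sum_ia_i^{q'}\le\mathbb E|Z|^{q'}+Cq'\omega^{1-q'}\rho^2\le C_q .
$$

The mass at radius $\infty$ is at most $\rho^2$. Lemma 3.2(1), Hölder's inequality and (3) now give

$$
L\big(\psi(v^\top x)\big)\le g(s_0)+C_q\omega^2\rho+C(\omega\rho)^q+C\rho^2 .
$$

Substituting in (5) bounds the error by $C_q\rho+C\rho^qT^{2-q}+C\rho^2T^2$. This is $O_q(\rho)$ because $q>1$. Regression follows as in Step 6 of Appendix A.1. $\square$

## Appendix B: Related Work

This paper draws on capacity-dependent robustness, Wasserstein contamination, and algorithmic robust statistics.

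Zhang, Zhang and Liu (2026) proposed linking capacity to a Wasserstein safe radius through duality and Lipschitz control, for linear Transformers. That proposal suggested the question studied here and the shape of Lemma 3.3. The duality itself is standard (Blanchet and Murthy, 2019).

Zhu, Jiao and Steinhardt (2022) analyze minimum-distance estimators of second moments and regression under $\mathcal W_1$ contamination. Liu and Loh (2021) are closest to our Gaussian setting. They state a regression lower bound of order $\sqrt\rho$ for a parameter ball of radius exceeding $\sqrt d/2$. We work on the unit ball, where the rate is linear in $\rho$. Chao and Dobriban (2023) treat location, fixed-design regression and density estimation. The combined local and global model is that of Nietert, Goldfeld and Shafiee (2024). Pittas and Pensia (2025) strengthen it and give efficient algorithms for means, distribution learning and principal components.

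The closest computational work is Diakonikolas, Kane and Stewart (2017). From it we take the hidden-direction construction and the idea of correcting moments on an interval of length $\sqrt{\log(1/\eta)}$. That paper also shows that this many moments suffice for optimal mean estimation under total variation, using an additional low-dimensional search. The counting argument in Appendix A.2 is due to Feldman et al. (2017), and its use with labels follows Diakonikolas, Kong and Stewart (2019). Obtaining moment-matching instances by duality with polynomial inequalities is also established practice (Diakonikolas, Kane, Pittas and Zarifis, 2021).

Our program is a moment relaxation in the sense of Lasserre (2001). Searching for nearby data with good moments goes back to Hopkins and Li (2018) and Kothari, Steinhardt and Steurer (2018). Kothari, Manohar and Zhang (2022) showed how to use tail properties of the true Gaussian outside the proof system. The new ingredients here are the transport relaxation indexed by radius, its analysis through one-sided polynomials of growing degree, and the matching lower bounds with sharp dependence on $m$.
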